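# Efficient estimation of the target population average treatment effect from any number of sources of any sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the target population average treatment effect (TATE) when $m$ source studies, with $n$ patients in total, share a conditional average treatment effect with the target population. Su et al. (2024) gave an efficient estimator for fixed $m$, assuming that every study is large enough for its own nuisance functions to be estimated. We allow any number of studies of any sizes, down to a single patient, provided that they follow finitely many treatment assignment protocols. Each study keeps its own nonparametric distribution of covariates and outcomes. We find the exact local asymptotic minimax bound for every limiting composition of studies, and attain it with one estimator that needs no study-specific fit. The bound of Su et al. remains attainable, whatever the differences between studies, if and only if $m=o(n)$. In general the correct bound is the least variance of a leave-one-out estimating function. For randomized trials with a pooled covariate density bounded above and below, only the shared conditional effect has to be smooth.

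## 1 Introduction

Evidence on a treatment often comes from many small sources. The trial of Wilding et al. (2021), for instance, enrolled 1961 patients at 129 sites. Sites may differ in case mix, outcome level and outcome variability even when treatment has the same effect on comparable patients. Dahabreh et al. (2023) showed that the target population average treatment effect (TATE) is identified if the conditional average treatment effect (CATE) is common to the sources and the target. Su et al. (2024) derived the efficiency bound in this model. Their theorem 1 attains it when the number $m$ of sources is fixed, each source holds a positive fraction of the sample, and the nuisance functions of every source are estimated well enough. We extend that theorem to every $m\le n$, where $n$ is the total source sample size.

Two difficulties arise once $m$ grows. The first is bias. Even at parametric rates, a product of two study-level estimation errors has order $m/n$, which is negligible only if $m=o(n^{1/2})$. Merging sites into a few groups avoids this bias but wastes the information carried by site membership. We instead weight and adjust each observation using the records of other patients in the same study, and learn from the pooled data how to do so.

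The second difficulty is that a study of bounded size never reveals its own distribution. The bound of Su et al. is then generally too small. We show that the unbiased estimating functions for such a study are exactly the limits of leave-one-out sums, and deduce the correct bound. It applies to all estimators, and it agrees with the earlier bound when $m=o(n)$.

Existing efficiency theory for data fusion treats a fixed number of sources of growing size (Li and Luedtke, 2023; Li, 2024; Xu et al., 2026). Zeng et al. (2023) weaken the rate conditions for a single source. Many small sources give an incidental parameter problem (Neyman and Scott, 1948). For finite-dimensional incidental parameters, efficiency has been studied through mixture models and estimating functions (Bickel and Klaassen, 1986; Pfanzagl, 1993; Amari and Kawanabe, 1997), and we borrow the device of drawing these parameters at random. Here the incidental parameter is a whole distribution and the shared parameter is a function. We know of no earlier efficiency bound or efficient estimator for this problem.

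## 2 Many sources under CATE transportability

Study $d\in[m]=\{1,\dots,m\}$ consists of $N_d\ge1$ independent copies of $O=(X,A,Y)$ with law $F_d$. Here $X\in[0,1]^p$ is a vector of covariates, $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. Let $n=\sum_dN_d$. We also observe $X_1',\dots,X_{n_1}'$ drawn independently from the target law $G_n$, where $n/n_1\to\rho\in(0,\infty)$. All samples are independent.

Each study has a known label $t_d\in[T]$, called its *protocol*, and
$$F_d(A=1\mid X=x)=e(x,t_d).$$
The number $T$ and the function $e$ are fixed, and $e$ may be unknown. Everything else may change with $n$, and we call the resulting sequence an *array*. The laws $F_d$ are not assumed to be random.

Write $\mu_F(a,x)=E_F(Y\mid A=a,X=x)$. The model and the parameter are
$$\mu_{F_d}(1,x)-\mu_{F_d}(0,x)=\delta_n(x)\quad(d\in[m]),\qquad \theta_n=G_n\delta_n=\int\delta_n\,dG_n.$$
Under the causal assumptions of Su et al. (2024, §2), $\theta_n$ is the TATE. Define
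$$Q=\frac{A-e}{e(1-e)},\qquad U_F=Q\{Y-\mu_F(A,X)\},\qquad w_F(x)=\frac1{\mathrm{var}_F(U_F\mid X=x)},$$
and $\nu_F=(1-e)\mu_F(1,\cdot)+e\mu_F(0,\cdot)$. A law $F$ has propensity score $e$ and CATE $\delta$ if and only if
$$E_F(Q\mid X)=0,\qquad E_F\{QY-\delta(X)\mid X\}=0. \tag{1}$$
In that case $U_F=QY-\delta(X)-Q\nu_F(X)$.

Let $E_n$ denote population expectation for a patient chosen uniformly among the $n$ source patients, and let $\|\cdot\|$ be the corresponding $L_2$-norm. Let $S_n$ be the law of that patient's covariates, and put $r_n=dG_n/dS_n$.

**Assumption 1 (Regularity conditions).** For a constant $C$, we have $|Y|\le C$, $C^{-1}\le e\le1-C^{-1}$, $w_{F_d}\le C$ and $G_n\le CS_n$. The law of $(X,t)$ in each study has density at most $C$ with respect to its pooled law.

Valid inference will need no further assumption on how the studies differ. To speak of a limiting variance we need a limiting composition. Let $\Lambda_n$ be the probability measure that gives mass $N_d/n$ to $(t_d,N_d,F_d)$ for each $d$. We regard sizes as points of the compact space $\{1,2,\dots,\infty\}$ and equip laws with the total variation distance.

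**Assumption 2 (Limiting composition).**

(i) There are fixed laws $R_1,\dots,R_T$ with $C^{-1}\le dF_d/dR_{t_d}\le C$.

(ii) $\delta_n\to\delta$ uniformly, $G_n\to G$ in total variation, and $\Lambda_n\to\Lambda$ weakly.

The measures $\Lambda_n$ converge along subsequences whenever the densities in (i) range over compact subsets of $L_1(R_t)$. In the setting of Su et al., every study is its own protocol. Then (i) holds with $R_d=F_d$, and $\Lambda$ has $m$ atoms, all with $N=\infty$.

## 3 Efficient estimation

### 3.1 Semiparametric efficiency bound

Draw $(t,N,F)$ from $\Lambda$, and then draw $O_1,O_2,\dots$ independently from $F$. Let $E$ denote expectation in this experiment, write $X=X_1$, and let $r$ be the density of $G$ with respect to the law of $X$. If $N<\infty$, the *context* $\mathcal C_i$ of patient $i\le N$ consists of $t$, $N$ and the unordered records of the other $N-1$ patients. If $N=\infty$, it consists of $t$, $N$ and $F$.

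A *rule* is a pair $(h,\eta)$ of bounded measurable functions of the covariates and the context. It generates the terms
$$\xi_i=h(X_i,\mathcal C_i)\{Q_iY_i-\delta(X_i)\}+\eta(X_i,\mathcal C_i)Q_i. \tag{2}$$
By (1), $\xi_i$ has mean zero given $F$, $X_i$ and the other records. The next lemma shows that there are essentially no other unbiased estimating functions.

Call $(t,N)$ a *class* if $N<\infty$ and $\Lambda(t,N)>0$, and put $M_{t,N}=\int F^N\,\Lambda(dF\mid t,N)$. Let $\mathcal F_t$ be the set of laws that satisfy (1) in protocol $t$ and whose density with respect to $R_t$ is bounded away from zero and infinity.

**Lemma 1 (Leave-one-out representation).** *Suppose assumptions 1 and 2 hold, and let $(t,N)$ be a class. A symmetric $g\in L_2(M_{t,N})$ satisfies $\int g\,dF^N=0$ for all $F\in\mathcal F_t$ if and only if it is an $L_2(M_{t,N})$-limit of sums $\sum_{i\le N}\xi_i$ generated by rules.*

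The variance per patient of a rule is
$$V(h,\eta)=E\Big\{\frac{I(N<\infty)}{N}\Big(\sum_{i\le N}\xi_i\Big)^2+I(N=\infty)\,\xi_1^2\Big\}.$$
A rule is *balanced* if $E\{h(X,\mathcal C_1)\mid X\}=r(X)$. Define
$$v=\inf\{V(h,\eta):(h,\eta)\text{ balanced}\},\qquad \psi=v+\rho\,\mathrm{var}_G(\delta). \tag{3}$$

Given an array, let $\mathcal A$ be the set of arrays with the same sizes and protocols that satisfy assumptions 1 and 2 with the same $R_t,\Lambda,\delta,G$ and some constant $C$, and whose CATE is $\delta+n^{-1/2}\lambda$ for some polynomial $\lambda$.

**Theorem 1 (Efficiency bound).** *Suppose assumptions 1 and 2 hold. Let $\mathcal L:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, and let $\Phi$ be the standard normal distribution function. For any estimators $\tilde\theta_n$, even if $e$ is known,*
$$\sup_{\mathcal A}\ \limsup_{n\to\infty}\ E\,\mathcal L\big(n^{1/2}|\tilde\theta_n-\theta_n|\big)\ \ge\ \int\mathcal L(\psi^{1/2}|z|)\,d\Phi(z). \tag{4}$$

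### 3.2 Estimators and asymptotics

Choose an integer $0\le J\le\log n$ and put $B=J+1$. Cut study $d$ into $\lceil N_d/B\rceil$ *blocks* whose sizes differ by at most one. Small studies are left intact, and every block has at most $B$ patients. For patient $i$ in a block of size $N$ and protocol $t$, consider the features
$$I(t=t_0,\ N\in\mathcal N)\ \phi_0(X_i)\ \operatorname{ave}\{\phi_1(O_{i_1})\cdots\phi_L(O_{i_L})\}. \tag{5}$$
Here the $\phi_l$ are monomials, and $\mathcal N$ is $\{N_0\}$ or $\{N_0,N_0+1,\dots\}$ for some $N_0>L\ge0$. The average is over tuples of distinct patients in the block other than $i$. Fix an enumeration $f_1,f_2,\dots$ of these features, scaled so that $|f_j|\le1$.

The estimator uses the following fits, which involve the study only through its protocol:

- estimates $\hat e(x,t)$ and $\hat\delta(x)$ of $e$ and $\delta_n$;
- a base weight $\hat\gamma(x,t)$, such as an estimate of $r_n$;
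- estimates $\hat\kappa_j(x)$ of $E_n(f_j\mid X=x)$, for $j\le J$;
- estimates $\hat\mu^W$ of $\mu^W(a,x,t)=E_n(W\mid A=a,X=x,t)$, for $W\in\{Y,f_j,f_jY:j\le J\}$.

In a protocol with known propensity score one may take $\hat\mu^W=0$. With $\hat Q$ computed from $\hat e$, let
$$\hat\Gamma(W)=\hat\mu^W(1,X,t)-\hat\mu^W(0,X,t)+\hat Q\{W-\hat\mu^W(A,X,t)\}.$$
For $j\in[J]$ define
$$\hat Z_0=\hat\gamma\{\hat\Gamma(Y)-\hat\delta\},\qquad \hat Z_j=\hat\Gamma(f_jY)-f_j\hat\delta-\hat\kappa_j\{\hat\Gamma(Y)-\hat\delta\},\qquad \hat Z_{J+j}=\hat\Gamma(f_j),$$
and put $\hat\xi(\beta)=\hat Z_0+\sum_{j=1}^{2J}\beta_j\hat Z_j$.

Assign the blocks independently and uniformly to four folds, indexed modulo 4. Divide the target sample evenly among the same folds. Let $\mathcal I_k$ and $\mathcal I'_k$ be the source and target patients in fold $k$. Fits with subscript $k$ are computed on folds $k+2$ and $k+3$. The coefficients are chosen on fold $k+1$:
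$$\hat\beta_k\in\arg\min_{|\beta|_1\le J}\ \sum_{\text{blocks }b\subset\mathcal I_{k+1}}\Big\{\sum_{i\in b}\hat\xi_{ki}(\beta)\Big\}^2.$$
The estimator and its variance estimator are
$$\hat\theta=\sum_{k=1}^4\Big\{\frac1n\sum_{i\in\mathcal I_k}\hat\xi_{ki}(\hat\beta_k)+\frac1{n_1}\sum_{i\in\mathcal I_k'}\hat\delta_k(X_i')\Big\},$$
$$\hat\psi=\sum_{k=1}^4\Big[\frac1n\sum_{b\subset\mathcal I_k}\Big\{\sum_{i\in b}\hat\xi_{ki}(\hat\beta_k)\Big\}^2+\frac n{n_1^2}\sum_{i\in\mathcal I_k'}\{\hat\delta_k(X_i')-\hat\theta\}^2\Big].$$

Let $\mathrm{rem}_n$ be the maximum, over folds, $j$, $W$ and $a$, of
$$|E_n\{(\hat\gamma-r_n)(\hat\delta-\delta_n)\}|,\quad |E_n\{(\hat\kappa_j-f_j)(\hat\delta-\delta_n)\}|,\quad E_n\{|\hat e-e|\,|(\hat\mu^W-\mu^W)(a,X,t)|\},$$
with the fits held fixed. In the second term, $f_j$ may be replaced by $E_n(f_j\mid X)$.

**Assumption 3 (Bounded fits).** With probability tending to one, all fits are bounded by a constant, and $\hat e$ is bounded away from 0 and 1.

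**Assumption 4 (Rate conditions).** There are uniformly bounded nonrandom functions $\gamma(x,t)$, $\kappa_j(x)$ and $\bar\mu^W(a,x,t)$, possibly depending on $n$, such that:

(i) in each protocol, either $\bar\mu^W=\mu^W$ for all $W$, or $\bar\mu^W=0$ for all $W$;

(ii) the largest $\|\cdot\|$-distance $\epsilon_n$ between one of the fits $\hat e,\hat\delta,\hat\gamma,\hat\kappa_j,\hat\mu^W(a,\cdot)$ and its counterpart $e,\delta_n,\gamma,\kappa_j,\bar\mu^W(a,\cdot)$ satisfies $B^2\epsilon_n=o_p(1)$;

(iii) $B\,\mathrm{rem}_n=o_p(n^{-1/2})$;

(iv) for each polynomial $\lambda(x)$, $E_n\{(\gamma-r_n)\lambda\}\to0$ and $B\max_j|E_n\{(\kappa_j-f_j)\lambda\}|\to0$.

Part (iv) is automatic if $E_n(\gamma\mid X)=r_n$ and $\kappa_j=E_n(f_j\mid X)$. It also allows these functions to be sieve projections.

Let $Z_j$ and $\xi(\beta)$ be defined like $\hat Z_j$ and $\hat\xi(\beta)$, with the counterparts in (ii) replacing the fits. Write
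$$V_n(\xi)=\frac1n\sum_bE\Big(\sum_{i\in b}\xi_i\Big)^2,$$
and let $\beta_n$ minimize $V_n\{\xi(\beta)\}$ over $|\beta|_1\le J$.

**Theorem 2 (Asymptotic behaviour).** *Suppose assumptions 1 and 3 hold. The number and sizes of the studies are arbitrary.*

*(a) We have $\hat\theta-\theta_n=O_p(B\,\mathrm{rem}_n+B^2n^{-1/2})$.*

*(b) Under assumption 4,*
$$\hat\theta-\theta_n=\frac1n\sum_{i=1}^n\xi_i(\beta_n)+\frac1{n_1}\sum_{i=1}^{n_1}\{\delta_n(X_i')-\theta_n\}+o_p(n^{-1/2}), \tag{6}$$
*and $(n/\hat\psi)^{1/2}(\hat\theta-\theta_n)\rightsquigarrow\mathrm{Normal}(0,1)$.*

*(c) Suppose also that assumption 2 holds, that $J\to\infty$, that $\|\gamma-r_n\|\to0$, and that $\|\kappa_j-E_n(f_j\mid X)\|\to0$ for each fixed $j$. Then $\hat\psi\to\psi$ in probability and*
$$n^{1/2}(\hat\theta-\theta_n)\rightsquigarrow\mathrm{Normal}(0,\psi).$$

For randomized trials the conditions can be met explicitly. Take $\hat e=e$, $\hat\mu^W=0$ and $J=\lfloor\log n\rfloor$. Given $s>p/2$, partition $[0,1]^p$ into $\ell\asymp n^\alpha$ equal cubes, where $p/(2s)<\alpha<1$. Let $\mathcal S$ be the space of piecewise polynomials of degree less than $s$ on these cubes. Obtain $\hat\delta_k$ by least squares regression of $QY$ on $\mathcal S$ in fold $k+2$. In fold $k+3$, obtain $\hat\kappa_{kj}$ by regressing $f_j$ on $\mathcal S$, and let $\hat\gamma_k$ minimize $n^{-1}\sum\phi^2(X_i)-2n_1^{-1}\sum\phi(X_i')$ over $\phi\in\mathcal S$.

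**Corollary 1 (Randomized trials).** *Suppose assumption 1 holds, $e$ is known, $\delta_n$ lies in a fixed Hölder ball of order $s>p/2$, and $S_n$ has a Lebesgue density between $C^{-1}$ and $C$. With the fits above, the conclusion of theorem 2(b) holds. Under assumption 2, so does that of theorem 2(c), and $\hat\theta$ attains equality in (4).*

No smoothness is required of the outcome regressions, outcome variances or covariate densities of the studies, or of the target density.

### 3.3 Efficiency and the number of sources

In our normalization, the formula of Su et al. for the efficiency bound reads
$$\psi_0=E\Big[\frac{r^2(X)}{E\{w_F(X)\mid X\}}\Big]+\rho\,\mathrm{var}_G(\delta). \tag{7}$$

**Corollary 2 (Threshold).** *Suppose assumptions 1 and 2 hold. Then $\psi\ge\psi_0$. Equality holds if and only if, within each class, $w_F$ and $\nu_F$ do not depend on $F$ on $\{r>0\}$, up to null sets. In particular, for given sizes and protocols, $\psi=\psi_0$ for all choices of the study laws if and only if $m=o(n)$.*

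The average study size may therefore diverge arbitrarily slowly at no first-order cost. If it stays bounded and small studies of the same class differ in $w_F$ or $\nu_F$ on $\{r>0\}$, theorem 1 shows that no estimator attains $\psi_0$ throughout $\mathcal A$.

The bound has a closed form when treatment shifts the outcome distribution. The estimator need not know that this is the case.

**Proposition 1 (Predictive weights).** *Suppose assumptions 1 and 2 hold, and that $Y^0=Y-A\delta(X)$ is independent of $A$ given $X$ under $\Lambda$-almost every $F$. Then $\psi$ is given by (7) with $w_F(X)$ replaced by*
$$w^*=\frac{e(X,t)\{1-e(X,t)\}}{\mathrm{var}(Y_1^0\mid X_1,\mathcal C_1)}.$$

For example, let $e=1/2$, $r=1$ and $\delta=0$. Let $Y$ be binary and independent of $(X,A)$, with risk $0.1$ in half of the studies and $0.9$ in the rest. For studies of common size $1$, $2$ and $3$, the bound $\psi$ is $1$, $0.590$ and $0.439$ to three decimals, whereas $\psi_0=0.36$. Treating all studies as a single source gives variance $1$.

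### 3.4 Connections to existing works

The setting of theorem 1 of Su et al. corresponds to fixed $m$, $t_d=d$ and $J=0$. In terms of their selection scores $\pi$ and $\zeta$ and their fitted weight $\hat w$, take
$$\hat\gamma(x,d)=\frac n{n_1}\,\frac{\hat\pi(x)}{1-\hat\pi(x)}\,\frac{\hat w(x,d)}{\sum_{d'}\hat\zeta(d'\mid x)\hat w(x,d')}.$$
Under their bounds on the fits, the Cauchy–Schwarz inequality gives
$$\mathrm{rem}_n\lesssim\|\hat\delta-\delta_n\|\Big\{\|\hat\pi-\pi\|+\max_d\|(\hat\zeta-\zeta)(d\mid\cdot)\|\Big\}+\|\hat e-e\|\max_a\|(\hat\mu^Y-\mu^Y)(a,\cdot)\|.$$
For bounded outcomes, theorem 2(a) and (b) thus give double robustness and asymptotic linearity under product conditions of their form. The influence function in (6) is then theirs, with $\xi=\gamma U_{F_d}$. Theorem 2(c) dispenses with a consistent estimate of $w_{F_d}$, and covers the cases in which none exists.

Leave-one-out adjustment in experiments was studied by Wu and Gagnon-Bartsch (2018). Spiess (2025) represents unbiased estimators of a sample average effect in leave-one-out form. Lemma 1 is a counterpart for conditional moment restrictions, in which the weight may also depend on other outcomes. Park and Kang (2021) gain precision from other members of a cluster, and Ignatiadis et al. (2023) learn empirical Bayes rules by regressing one replicate on the others. Choosing a working function by minimizing an estimated variance follows Rubin and van der Laan (2008) and, for grouped data, Young and Shah (2024). Cross-fitting follows Chernozhukov et al. (2018). The undersmoothed fits on separate folds in corollary 1 follow Newey and Robins (2018).

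## 4 Discussion

The results determine the efficient variance of the TATE from the regime of a few large studies to that of many studies of bounded size. Several restrictions remain. Outcomes are bounded, and the optimality statements require comparable densities within a protocol. Treatments are assigned independently, so permuted blocks within sites are not covered. The number of protocols is fixed. Some restriction on the propensity scores is unavoidable: with one patient per study and unrestricted scores, the study is an unmeasured confounder.

Corollary 1 verifies the rate conditions only for known propensity scores. For observational protocols they remain assumptions on the learners. Finally, we give no rate at which the variance approaches $\psi$, and we have not examined finite-sample performance. The features (5) were chosen for their density properties. Theorem 2(a) and (b) hold unchanged for any other features of the covariates and context bounded by one.

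## Supplementary material

### S1 Preliminaries

Let $u_F=w_F(X)U_F$. This function is bounded, and
$$E_F(u_F\mid X,A)=0,\qquad E_F(QYu_F\mid X)=1,\qquad E_F(u_F^2\mid X)=w_F.$$
For uniformly small $\lambda$, the law $\{1+\lambda(X)u_F\}F$ therefore has the same distribution of $(X,A)$ as $F$, and its CATE is larger by $\lambda$. We call it the *tilt* of $F$ by $\lambda$. For terms (2) formed with the CATE of $F$, the same identities give
$$E_F\Big\{\sum_i\xi_i\sum_j\lambda(X_j)u_F(O_j)\Big\}=\sum_iE_F\{h(X_i,\mathcal C_i)\lambda(X_i)\}. \tag{S1}$$
The terms with $i\ne j$ vanish because $\xi_i$ has mean zero given the other records.

Under assumptions 1 and 2(i), convergence of laws in total variation implies convergence in measure of their densities and of $\mu_F$, $w_F$ and $u_F$. Laws in the support of $\Lambda$ thus obey the same bounds and belong to $\mathcal F_t$. By Skorokhod's representation and dominated convergence, the $\Lambda_n$-average of a bounded continuous map into signed measures converges in total variation to its $\Lambda$-average.

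We also use the following fact. If finite measures $m_n\to m_\infty$ and $q_nm_n\to qm_\infty$ in total variation, with $q_n$ and $q$ uniformly bounded, then
$$\int|q_n-q|\,dm_n\to0,\qquad\text{and hence}\qquad\int q_n^2\,dm_n\to\int q^2\,dm_\infty. \tag{S2}$$
Indeed, the first integral is at most $\|q_nm_n-qm_\infty\|_{\rm TV}+\sup|q|\,\|m_n-m_\infty\|_{\rm TV}$.

### S2 Proof of lemma 1

For $F\in\mathcal F_t$, the laws $F^N$ and $M_{t,N}$ have bounded densities with respect to each other. Sufficiency follows at once.

For necessity, fix $F\in\mathcal F_t$ and define an operator on $L_2(F)$ by
$$\mathsf P\phi=u_F\,E_F(U_F\phi\mid X)+e(1-e)\,Q\,E_F(Q\phi\mid X).$$
Since $U_F$ and $Q$ are orthogonal given $X$, this is an orthogonal projection. It preserves boundedness, so bounded functions are dense in its kernel $\mathcal K$.

If $\phi\in\mathcal K$ is bounded and $|z|$ is small, the normalization of $(1+z\phi)F$ satisfies (1) and lies in $\mathcal F_t$. Hence the polynomial
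$$z\mapsto\int g\prod_{i\le N}\{1+z\phi(O_i)\}\,dF^N$$
vanishes identically. Its leading coefficient gives $\int g\,\phi^{\otimes N}dF^N=0$. By symmetry of $g$ and polarization, $g$ is orthogonal to $\mathcal K^{\otimes N}$. Writing $\mathsf P_i$ for $\mathsf P$ acting on the $i$th record, we obtain $\prod_i(1-\mathsf P_i)g=0$. Telescoping yields
$$g=\sum_{i\le N}\mathsf P_i\prod_{j<i}(1-\mathsf P_j)g.$$

Replace $g$ on the right by bounded functions converging to it. The $i$th summand is then a combination of $Q_iY_i-\delta(X_i)$ and $Q_i$, with bounded coefficients depending on $X_i$ and the other records. Averaging over permutations of the records gives a sum generated by a rule, and does not increase the $L_2(F^N)$-distance to $g$. ∎

### S3 Proof of theorem 1

For a class and a bounded $\lambda$, let
$$\sigma_\lambda=E\Big\{\sum_{i\le N}\lambda(X_i)u_F(O_i)\Bigm|t,N,O_1,\dots,O_N\Big\}.$$

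**Lemma S1 (Duality).** *For every $\varepsilon>0$ there are a polynomial $\lambda$, an integer $N_0$ and, for each class with $N\le N_0$, a finite sum*
$$\tau=\sum_j\omega_j\Big(\frac{dH_j^N}{dM_{t,N}}-1\Big),\qquad\omega_j\in\mathbb R,\quad H_j\in\mathcal F_t,$$
*such that $\mathfrak I>0$ and $2G\lambda-\mathfrak I\ge v-\varepsilon$, where*
$$\mathfrak I=\sum_{t,\,N\le N_0}\frac{\Lambda(t,N)}N\int(\sigma_\lambda+\tau)^2\,dM_{t,N}+E\{I(N>N_0)\lambda^2(X)w_F(X)\}.$$

*Proof.* Form a Hilbert direct sum $\mathcal H$ with one summand for each class and one for $N=\infty$. The summand of a class consists of the symmetric mean-zero functions in $L_2(M_{t,N})$, with squared norm multiplied by $\Lambda(t,N)/N$. The last summand is the $L_2$-closure of the functions $I(N=\infty)\xi_1$.

A rule with finite variance defines an element $g(h,\eta)\in\mathcal H$ of squared norm $V(h,\eta)$. Let $\mathcal U$ be the space of these elements, and let $\mathcal U_0$ be the subspace given by rules with $E(h\mid X)=0$. Let $\mathcal T$ be the linear span, over all classes, of the functions $\tau$. Lemma 1 says that $\mathcal T^\perp=\overline{\mathcal U}$.

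Regard $\sigma_\lambda$ as an element of $\mathcal H$ whose component at $N=\infty$ is $\lambda u_F$. Jensen's inequality and (S1) give
$$\|\sigma_\lambda\|_{\mathcal H}^2\le C\,E\lambda^2,\qquad\langle g(h,\eta),\sigma_\lambda\rangle=E(h\lambda).$$
Let $g^*$ be the element of least norm in $g(r,0)+\overline{\mathcal U}_0$. Then $\|g^*\|^2_{\mathcal H}=v$, $g^*\perp\mathcal U_0$, and $\langle g^*,\sigma_\lambda+\tau\rangle=G\lambda$. Taking $\lambda=1$ shows that $v>0$.

Suppose $g$ is orthogonal to every $\sigma_\lambda+\tau$. Then $g=\lim_lg(h_l,\eta_l)$ for some rules. For $c_l=E(h_l\mid X)$ we have
$$Ec_l^2=\langle g(h_l,\eta_l)-g,\sigma_{c_l}\rangle=o(1)(Ec_l^2)^{1/2}.$$
Since $V(c_l,0)\lesssim Ec_l^2\to0$, it follows that $g=\lim_lg(h_l-c_l,\eta_l)\in\overline{\mathcal U}_0$. Thus $g\perp g^*$.

Therefore $g^*$ is a limit of elements $\sigma_\lambda+\tau$, and by density we may take $\lambda$ to be a polynomial. Along such a sequence, both $G\lambda$ and $\|\sigma_\lambda+\tau\|^2_{\mathcal H}$ tend to $v$. For fixed $\lambda$ and $\tau$, $\mathfrak I\to\|\sigma_\lambda+\tau\|^2_{\mathcal H}$ as $N_0\to\infty$. ∎

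*Proof of theorem 1.* After tilting every $F_d$ by $\delta-\delta_n$, we may assume that $\delta_n=\delta$. Take the objects of lemma S1. For $z\in\mathbb R$ and large $n$, construct a random array as follows.

1. In each class with $N\le N_0$, put $\Pi=\Lambda(\cdot\mid t,N)$. Redraw the study laws independently from the probability measure
$$\Pi+\sum_j(n^{-1/4}+zn^{-1/2}\omega_j)(\mathrm{Dirac}_{H_j}-\Pi).$$
Keep the laws of all other studies.
2. Tilt every study law by $zn^{-1/2}\lambda$.
3. Use the target law $\{1+zn^{-1/2}\rho(\delta-G\delta)\}G$.

Each redrawn class contains of order $n$ studies. Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable convergence-determining family of bounded Lipschitz functions. This shows that the composition of the random array converges to $\Lambda$ almost surely. All densities stay within constant factors of the $R_t$, so the array belongs to $\mathcal A$ almost surely. Its TATE $\theta_{n,z}$ is nonrandom, and
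$$n^{1/2}(\theta_{n,z}-\theta_{n,0})\to z\dot\theta,\qquad\dot\theta=G\lambda+\rho\,\mathrm{var}_G(\delta).$$

Let $P_{n,z}$ be the marginal law of the data. It is a product over redrawn studies, other source patients and target patients. The respective factors of $dP_{n,z}/dP_{n,0}$ are
$$1+zn^{-1/2}\{\sigma_\lambda+\tau+O(n^{-1/4})\},\qquad1+zn^{-1/2}\lambda u_{F_d},\qquad1+zn^{-1/2}\rho(\delta-G\delta).$$
The error term is uniform, all scores are bounded, and every factor has mean one. Taylor expansion and the central limit theorem give, under $P_{n,0}$,
$$\log\frac{dP_{n,z}}{dP_{n,0}}=z\Delta_n-\frac{z^2I_0}2+o_p(1),\qquad\Delta_n\rightsquigarrow\mathrm{Normal}(0,I_0),$$
where $I_0=\mathfrak I+\rho\,\mathrm{var}_G(\delta)$.

Under this expansion and the stated limit of $\theta_{n,z}$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, theorem 3.11.5) implies, for any estimators,
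$$\sup_z\limsup_nE_{P_{n,z}}\mathcal L(n^{1/2}|\tilde\theta_n-\theta_{n,z}|)\ge\int\mathcal L\big(|\dot\theta|I_0^{-1/2}|y|\big)\,d\Phi(y).$$
By the reverse Fatou lemma, the left side is at most the left side of (4). Finally, $\dot\theta^2/I_0\ge2\dot\theta-I_0\ge\psi-\varepsilon$. Let $\varepsilon\to0$. ∎

### S4 Proof of theorem 2

We work on the events in assumption 3. For part (a), take $\gamma=\kappa_j=\bar\mu^W=0$, so that $\epsilon_n=O(1)$. With the nonrandom counterparts in place of the fits, direct calculation gives
$$\Gamma(W)=Q\{W-(1-e)\bar\mu^W(1,X,t)-e\bar\mu^W(0,X,t)\}. \tag{S3}$$
Hence $\xi(\beta)$ has the form (2), with CATE $\delta_n$, contexts formed within blocks, and weight
$$h_\beta=\gamma+\sum_{j\le J}\beta_j(f_j-\kappa_j).$$

**Replacing the fits.** Fix $k$. Condition on the fold assignment and on the data outside fold $k$. The usual identity for augmented weighting is
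$$E_n\{\hat\Gamma(W)-QW\mid X,t\}=(e-\hat e)\Big\{\frac{(\mu^W-\hat\mu^W)(1,X,t)}{\hat e}+\frac{(\mu^W-\hat\mu^W)(0,X,t)}{1-\hat e}\Big\}.$$
By (1), the conditional means of $QY$, $Qf_jY$ and $Qf_j$ given $(X,t)$ are $\delta_n$, $\delta_nE_n(f_j\mid X,t)$ and $0$. Up to errors $O(\mathrm{rem}_n)$, therefore,
$$E_n\hat Z_0+G_n(\hat\delta-\delta_n)=-E_n\{(\hat\gamma-r_n)(\hat\delta-\delta_n)\},$$
$$E_n\hat Z_j=E_n\{(\hat\kappa_j-f_j)(\hat\delta-\delta_n)\},\qquad E_n\hat Z_{J+j}=0.$$
Uniformly in $|\beta|_1\le J$, this gives
$$E_n\{\hat\xi(\beta)-\xi(\beta)\}+G_n(\hat\delta-\delta_n)=O(B\,\mathrm{rem}_n). \tag{S4}$$

The blocks are not identically distributed, so we must compare $E_n$ with $E_{nk}(W)=4n^{-1}\sum_{i\in\mathcal I_k}E(W_i)$. Each $\hat Z_j-Z_j$ is a sum of at most eight terms $W'\phi(X,t)$ with $\|\phi\|\lesssim\epsilon_n$. Here $W'$ is $I(A=a)$ times one of $1,Y,f_l,f_lY$, with $l\le J$.

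For such a $W'$, let $q_b$ be the density of $\sum_{i\in b}E\{W_i';(X_i,t_i)\in\cdot\}$ with respect to the pooled law of $(X,t)$. Assumption 1 gives $|q_b|\lesssim|b|$. For every $\phi$,
$$|(E_{nk}-E_n)(W'\phi)|\le\|\phi\|\,\Big\|\frac1n\sum_b\{4I(b\subset\mathcal I_k)-1\}q_b\Big\|.$$
Over the fold assignment, the last norm has second moment $O(B/n)$. There are $O(B)$ choices of $W'$. Replacing $E_n$ by $E_{nk}$ in (S4) thus costs $O_p(B^2\epsilon_nn^{-1/2})$.

By independence of the blocks and the Cauchy–Schwarz inequality within them, the conditional variance of $n^{-1}\sum_{i\in\mathcal I_k}(\hat\xi_{ki}-\xi_i)(\hat\beta_k)$ is $O(B^3\epsilon_n^2/n)$. That of the corresponding target term is $O(\epsilon_n^2/n)$. Consequently,
$$\begin{aligned}\hat\theta-\theta_n={}&\frac1n\sum_k\sum_{i\in\mathcal I_k}\xi_i(\hat\beta_k)+\frac1{n_1}\sum_i\{\delta_n(X_i')-\theta_n\}\\&+O_p(B\,\mathrm{rem}_n+B^2\epsilon_nn^{-1/2}+n^{-1}).\end{aligned}\tag{S5}$$
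Each fold's contribution to the first term has conditional mean zero and variance $O(B^3/n)$. This proves (a).

**Replacing the coefficients.** Let $\hat V_k(\xi)=4n^{-1}\sum_{b\subset\mathcal I_k}(\sum_{i\in b}\xi_i)^2$. Consider the Gram matrix of $Z_0,\dots,Z_{2J}$ under $\hat V_k$. Each of its $O(B^2)$ entries is unbiased for the corresponding entry under $V_n$, with variance $O(B^3/n)$. Hence
$$\sup_{|\beta|_1\le J}|(\hat V_k-V_n)\{\xi(\beta)\}|=O_p(B^{9/2}n^{-1/2})=o_p(1).$$
For $k'\in\{k,k+1\}$, the conditional mean of $\sum_j\hat V_{k'}(\hat Z_{kj}-Z_j)$ given the assignment and the fits is $O(B^2\epsilon_n^2)$. Therefore
$$\sup_{|\beta|_1\le J}\hat V_{k'}^{1/2}\{\hat\xi_k(\beta)-\xi(\beta)\}=O_p(B^2\epsilon_n)=o_p(1).$$

Put $v_n=V_n\{\xi(\beta_n)\}$. The terms $Z_0$ are independent across patients, so $v_n\le V_n(Z_0)=O(1)$. The two displays give $V_n\{\xi(\hat\beta_k)\}=v_n+o_p(1)$, with $\hat\beta_k$ held fixed. They also give $\hat V_k\{\hat\xi_k(\hat\beta_k)\}=v_n+o_p(1)$. Since $\xi(\beta_n)$ has least norm in a convex set,
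$$V_n\{\xi(\hat\beta_k)-\xi(\beta_n)\}\le V_n\{\xi(\hat\beta_k)\}-v_n=o_p(1).$$
The conditional Chebyshev inequality now lets us replace $\hat\beta_k$ by $\beta_n$ in (S5), proving (6). Together with the law of large numbers in the target sample, these bounds give $\hat\psi=v_n+(n/n_1)\mathrm{var}_{G_n}(\delta_n)+o_p(1)$.

Assumption 4(iv) implies, for each polynomial $\lambda$,
$$E_n(h_{\beta_n}\lambda)=G_n\lambda+o(1). \tag{S6}$$
With $\lambda=1$, (S1) and the Cauchy–Schwarz inequality give $1+o(1)\le Cv_n$. The block totals in (6) are independent and bounded by a multiple of $B^2=o(n^{1/2})$. The Lindeberg theorem proves (b).

For (c) it remains to show that $v_n\to v$. Every block from a study that was cut has size at least $\lfloor B/2\rfloor\to\infty$. The composition of the blocks therefore also converges to $\Lambda$, and from here on we treat blocks as studies.

**Upper bound on the variance.** Extend (5) to $N=\infty$ by replacing the average with $\prod_{l=1}^L\int\phi_l\,dF$. Call a rule *polynomial* if both of its components are finite linear combinations of features.

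Fix a polynomial rule $(h',\eta')$. For large $N$, the average $N^{-1}\sum_i\xi_i$ is a U-statistic with a bounded kernel of fixed order. Integrating the kernel over the patient's own record gives zero. Its linear projection is therefore the average of the terms $\xi^\infty$ given by the rule at $N=\infty$. Hoeffding's (1948) variance formula yields, uniformly in $F$,
$$N^{-1}\mathrm{var}_F\Big(\sum_i\xi_i\Big)=E_F(\xi^\infty)^2+O(N^{-1}). \tag{S7}$$
The variance per patient is thus bounded, and continuous in $(t,N,F)$ and the CATE, including at $N=\infty$. So $V_n(h',\eta')\to V(h',\eta')$, where $V_n$ of a rule means $V_n$ of its terms. By (S2) we also have
$$\|r_n-E_n(h'\mid X)\|^2\to E\{r-E(h'\mid X)\}^2.$$

Take a balanced rule $(h,\eta)$ with $V^{1/2}(h,\eta)\le v^{1/2}+\varepsilon$. We claim that some polynomial rule satisfies
$$V(h'-h,\eta'-\eta)\le\varepsilon^2,\qquad E(h'-h)^2\le\varepsilon^2.$$
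First approximate $(h,\eta)$ in $L_2$ on $\{N=\infty\}$. This is possible because polynomials in $x$ and in the moments of $F$ form an algebra of bounded functions that generates the Borel sets. Indeed, the space of laws is separable, and total variation distance is a countable supremum of differences of integrals of polynomials. Next use this approximation for all $N>N_0$. By (S7) and the finiteness of $V(h,\eta)$, the range $N_0<N<\infty$ contributes arbitrarily little when $N_0$ is large. Finally, in each class with $N\le N_0$, the features span all polynomials symmetric in the other records. These are dense in the relevant $L_2$-space, which proves the claim.

Let $\beta$ list the coefficients of $h'$ and $\eta'$. It is feasible for large $n$. Then $h_\beta=h'+c_n$, where $c_n=\gamma-\sum_{j\le J}\beta_j\kappa_j$. The conditions in (c) give $\limsup_n\|c_n\|\le\varepsilon$, and $V_n(c_n,0)\lesssim\|c_n\|^2$.

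In protocols with $\bar\mu^W=0$, the term $\xi(\beta)$ is generated by the rule $(h_\beta,\eta')$. In the other protocols, (S3) shows that it equals that term minus $Q\nu(X,t)$, where
$$\nu=(1-e)E_n(h_\beta Y+\eta'\mid A=1,X,t)+e\,E_n(h_\beta Y+\eta'\mid A=0,X,t).$$
There $E_n\{\xi(\beta)Q\mid X,t\}=0$. Products involving different patients have mean zero, so $\xi(\beta)$ is orthogonal to $Q\nu$ under $V_n$. In either case $V_n\{\xi(\beta)\}\le V_n(h_\beta,\eta')$. Hence $\limsup_nv_n^{1/2}\le v^{1/2}+O(\varepsilon)$.

**Lower bound on the variance.** Take the objects of lemma S1, and let $H_{jn}$ be the tilt of $H_j$ by $\delta_n-\delta$. For a class with $N\le N_0$, let $M_n$ be the average law of its blocks. Let $\sigma_n$ be the density, with respect to $M_n$, of
$$\int\Big\{\sum_{i\le N}\lambda(X_i)u_F(O_i)\Big\}F^N\,\Lambda_n(dF\mid t,N)+\sum_j\omega_j(H_{jn}^N-M_n).$$
On all other blocks put $\sigma_n=\sum_i\lambda(X_i)u_{F_d}(O_i)$. The densities just defined are uniformly bounded by assumption 2(i). Weak convergence and (S2) give $n^{-1}\sum_bE\sigma_n^2\to\mathfrak I$.

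Within a class, the block total of $\xi(\beta_n)$ is the same function of the data in every block. It has mean zero under $H_{jn}^N$ and $M_n$. By (S1) and (S6),
$$\frac1n\sum_bE\Big\{\sigma_n\sum_{i\in b}\xi_i(\beta_n)\Big\}=E_n(h_{\beta_n}\lambda)\to G\lambda.$$
The inequality $x^2\ge2xy-y^2$ now gives $\liminf_nv_n\ge2G\lambda-\mathfrak I\ge v-\varepsilon$. Letting $\varepsilon\to0$ in both bounds proves (c). ∎

### S5 Proof of corollary 1

Let $\gamma$ and $\kappa_j$ be the $L_2(S_n)$-projections of $r_n$ and $E_n(f_j\mid X)$ onto $\mathcal S$. Use the same rescaled polynomial basis on each cube. After multiplication by $\ell$, the population Gram matrix on each cube has eigenvalues bounded above and away from zero. Projection onto $\mathcal S$ is therefore bounded in the supremum norm. In particular, the projection of $\delta_n$ has uniform error $O(\ell^{-s/p})$.

With the same scaling, every entry in the sample normal equations is a sum of independent block or target contributions. These are bounded by $O(B\ell/n)$ and have total variance $O(B\ell/n)$. Bernstein's inequality and a union bound show that all fits are uniformly within $O_p\{(B\ell\log n/n)^{1/2}\}$ of the corresponding projections. Thus assumptions 3 and 4(ii) hold, and $\epsilon_n=O_p(n^{-c})$ for some $c>0$. Assumption 4(i) holds with $\bar\mu^W=0$.

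Let $\tilde\delta$ be the fit obtained from the responses $\delta_n(X_i)$ in place of $Q_iY_i$. With probability tending to one, the sample Gram matrices are comparable to the population ones, and then $\sup|\tilde\delta-\delta_n|\lesssim\ell^{-s/p}$. Since $\hat\delta-\tilde\delta\in\mathcal S$,
$$E_n\{(\hat\kappa_j-f_j)(\hat\delta-\delta_n)\}=E_n\{(\hat\kappa_j-\kappa_j)(\hat\delta-\tilde\delta)\}+O(\ell^{-s/p}).$$
Condition on the fold assignment, on fold $k+3$ and on the covariates in fold $k+2$. The first term on the right is then linear in the independent, bounded, mean-zero residuals $Q_iY_i-\delta_n(X_i)$. By the comparison of Gram matrices, its variance is $O(\|\hat\kappa_j-\kappa_j\|^2/n)$. The same argument applies to $\hat\gamma$. Hence
$$\mathrm{rem}_n=O_p(\ell^{-s/p}+B^{1/2}\epsilon_nn^{-1/2}),$$
and assumption 4(iii) follows from $\alpha s/p>1/2$.

A fixed polynomial is uniformly within $O(\ell^{-1/p})$ of $\mathcal S$, which gives assumption 4(iv). Under assumption 2, (S2) shows that $r_n$ and each $E_n(f_j\mid X)$ converge in Lebesgue $L_2$. Their projection errors therefore vanish, as theorem 2(c) requires. Every array in $\mathcal A$ satisfies the hypotheses of the corollary with some constants, and the estimator does not depend on these constants. This gives equality in (4). ∎

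### S6 Proof of corollary 2

Enlarge $\mathcal H$ by allowing the component of each class to depend on $F$ as well as on the records. Put $\lambda_0=r/E(w_F\mid X)$. Let $g_0$ have components $\sum_i\lambda_0(X_i)u_F(O_i)$ in the classes and $\lambda_0u_F$ at $N=\infty$. Its squared norm is $E(r\lambda_0)$, the first term of (7). By (S1), every balanced rule of finite variance has $\langle g(h,\eta),g_0\rangle=E(r\lambda_0)$. Thus
$$V(h,\eta)=E(r\lambda_0)+\|g(h,\eta)-g_0\|^2_{\mathcal H},$$
and $\psi\ge\psi_0$.

If the stated condition holds, $(\lambda_0w_F,-\lambda_0w_F\nu_F)$ is a balanced rule generating $g_0$, so equality holds. Conversely, equality implies that $g_0$ does not depend on $F$ within a class. By assumption 2(i), for almost every pair $F,F'$ in the class,
$$\sum_{i\le N}\lambda_0(X_i)(u_F-u_{F'})(O_i)=0\qquad R_t^N\text{-almost surely}.$$
The summands are independent and identically distributed, so each is zero. Now $u_F=w_F(QY-\delta-Q\nu_F)$, and $Y$ is conditionally nondegenerate in at least one arm because $w_F\le C$. Hence $w_F=w_{F'}$ and $\nu_F=\nu_{F'}$ on $\{r>0\}$.

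Finally, $m/n=\int N^{-1}d\Lambda_n\to\int N^{-1}d\Lambda$, so $m=o(n)$ exactly when there is no class. If a class exists, take $r=1$ and give half of its studies one law and half another, with the same CATE but different $w_F$. Then $\psi>\psi_0$. ∎

### S7 Proof of proposition 1

Since $QA-1=(1-e)Q$, the terms (2) are exactly those of the form $Q_i(h_iY_i^0+\eta_i')$, where $h_i$ and $\eta_i'$ are bounded functions of $(X_i,\mathcal C_i)$. Given $(t,N,F)$ and all pairs $(X_j,Y_j^0)$, the treatments are independent with probabilities $e(X_j,t)$. When the records are written as $(X_j,A_j,Y_j^0)$, the conditional mean and variance of $Y_i^0$ given $(X_i,\mathcal C_i)$ therefore involve no treatment.

Put $\lambda=r/E(w^*\mid X)$ and
$$\xi_i^*=\lambda(X_i)\,w_i^*\,Q_i\{Y_i^0-E(Y_i^0\mid X_i,\mathcal C_i)\}.$$
The weight $w^*$ is bounded above and away from zero, so these terms come from a balanced rule. For any balanced rule and $i\ne j$, integrating out $A_i$ gives $E(\xi_i\xi_j^*\mid t,N)=0$. Also $E(\xi_1\xi_1^*)=E(h\lambda)=E(r\lambda)$. Every balanced rule, including the starred one, thus has inner product $E(r\lambda)$ with the starred rule. The Cauchy–Schwarz inequality gives $v=E(r\lambda)$. ∎
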